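# How Much Domain Randomization Can a Relaxed State Adversary Replace?

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed state-adversarial policy optimization (Lien et al., 2023) replaces domain randomization with an adversary that moves the state by at most $\epsilon$, but only with probability $1-\alpha$. We ask how large a persistent error in the dynamics this adversary covers, uniformly over all policies and tasks. Our setting is a $d$-dimensional simulator with additive noise of level $\sigma$ and effective horizon $H$. For Gaussian noise and a best-responding adversary, the answer is the $L_\infty$ radius

$$r_*=-\frac1\Lambda\log\big(\alpha+(1-\alpha)e^{-\Lambda\epsilon}\big),\qquad \Lambda=\frac{\sqrt{2d\log H}}{\sigma}.$$

Specifically, let $H\to\infty$ with $\alpha\in(0,1)$ fixed, $d\ge2$, and $\Lambda\epsilon$ bounded away from zero. Within radius $r_*$, the relaxed return bounds the true return from below, up to a vanishing penalty. At any fixed multiple of $r_*$ above one, some task has almost maximal relaxed return and almost minimal true return. As also $d\to\infty$, no additive noise with the same second moment improves the radius by more than a factor $27/23+o(1)$. When $\log H=o(d)$, Gaussian noise is optimal, including the leading constant.

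## 1. Introduction

Domain randomization (DR) prepares a reinforcement learning (RL) agent for modeling errors by varying the parameters of its simulator (Tobin et al., 2017). Lien et al. (2023) proposed a substitute that leaves the simulator alone. Their agent is trained against a state adversary, which is switched off with probability $\alpha$ at each step so that the agent does not become too conservative. They interpret $\alpha$ as a DR prior, and they report good performance when size and gravity are changed.

Their theory leaves this transfer unexplained, for two reasons. (1) Their Lemma 2, which matches a prior with a value of $\alpha$, concerns priors over state adversaries, and the matching value can depend on the policy and the task. (2) Their Theorems 1 and 2 subtract penalties that grow faster with the horizon than the range of the returns does. Moreover, a wrong physical parameter acts at every step, whereas the relaxed adversary is absent for a constant fraction of the steps.

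A toy example shows what this absence costs. Suppose that an agent advances only when the simulator's noise falls in a rare left tail, and that the tail decays at exponential rate $\lambda$. A steady wind of strength $r$ multiplies the agent's speed by $e^{-\lambda r}$. The relaxed adversary can multiply it by $\alpha+(1-\alpha)e^{-\lambda\epsilon}$, but by nothing smaller. The two effects are equal at

$$r_*(\lambda):=-\frac1\lambda\log\big(\alpha+(1-\alpha)e^{-\lambda\epsilon}\big).\tag{1}$$

This leads to our question: *For which errors in the dynamics does the relaxed return guarantee the true return, and can a better choice of simulator noise enlarge that set?*

We show that Equation 1 governs the answer for simulators with additive noise. Our contributions are as follows.

1. A best-responding relaxed adversary covers every error of size at most $r_*(\lambda)$ when the log-density of the noise is $\lambda$-Lipschitz. The penalty is zero at every horizon. Gaussian noise gives a vanishing penalty with $\lambda=\sqrt{2d\log H}/\sigma$.
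2. The Gaussian radius is a sharp threshold as $H\to\infty$, for $d\ge2$, fixed $\alpha$, and $\lambda\epsilon$ bounded away from zero.
3. If also $d\to\infty$, a converse holds for every noise law with a given second moment. It matches the guarantee when $\log H=o(d)$ or $\log H\ge3d/8$, and is within a factor $27/23$ otherwise.
4. Beyond these limits, there are tasks on which optimizing the relaxed return selects an almost worthless policy, although an almost perfect robust policy exists.

The hard tasks have Lipschitz rewards and bounded drift per step, but their dynamics are discontinuous.

## 2. Related Work

**State Adversaries and Robust RL.** Kuang et al. (2022) studied the unrelaxed case $\alpha=0$, in which the adversary can copy any error of size $\epsilon$. Adversaries that act with a fixed probability also appear in action-robust RL (Tessler et al., 2019) and in contamination models (Wang & Zou, 2021). The latter correspond to $\epsilon=\infty$. The model of Lien et al. (2023) limits both the frequency and the size of the attacks, and we determine how the two limits interact.

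**Certified Returns.** For Gaussian noise, the tight simulation lemma of Lobel & Parr (2024) gives a small penalty for per-step errors $r\ll\sigma/(H\sqrt d)$. Policy smoothing (Kumar et al., 2022) and its risk-sensitive extension (Li et al., 2026) charge observation attacks against a budget for the whole episode. The analogous argument for the dynamics covers $r\ll\sigma/\sqrt{dH}$. For fixed $\alpha\in(0,1)$ and large enough $\epsilon$, the relaxed return improves the factor $\sqrt H$ to $\sqrt{\log H}$. The factor $\sqrt d$ is familiar from limits on randomized smoothing (Blum et al., 2020).

**Robust Testing and Privacy.** Luo & Gao (2024) showed that, with $n$ samples, unrestricted contamination can imitate a shift of order $1/\sqrt{\log n}$ in a one-dimensional Gaussian. This is the closest antecedent of our Gaussian threshold. We borrow their ideas of modifying the tails and counting tail events.

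The relevant conditions on the noise also resemble differential privacy, which Lecuyer et al. (2019) connected to robustness. The order $\sqrt{d\min\{d,\log H\}}$ parallels the bounds of Hardt & Talwar (2010) and Steinke & Ullman (2015), with $1/H$ as the privacy failure probability. We use their $L_\infty$ noise, and our use of random signs follows fingerprinting arguments (Bun et al., 2014). Dong et al. (2021) and Wei et al. (2026) proved forms of asymptotic optimality for Gaussian noise at fixed privacy parameters.

These results do not treat contamination that is limited in displacement. To our knowledge, the exact simulation by such an adversary, the resulting radius (1), and the matching limits on relaxed returns are new.

## 3. Preliminaries

We write $\|\cdot\|$ for the $L_\infty$-norm on $\mathbb R^d$. A *task* consists of a finite action set, a Borel drift $f(s,a)\in\mathbb R^d$, a Borel reward $R(s,a)\in[0,1]$, and an initial distribution. The nominal dynamics are

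$$s_t=f(s_{t-1},a_{t-1})+\xi_t,$$

where the $\xi_t$ are independent with law $\nu$. We say that $\nu$ has *level* $\sigma>0$ if $\mathbb E\|\xi\|_2^2\le d\sigma^2$.

Policies are stationary and Borel. For a discount factor $\gamma\in(0,1)$, we put $H=1/(1-\gamma)$ and normalize returns to $[0,1]$:

$$J(\pi|P)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR(s_t,a_t).$$

A change of environmental parameters replaces $f$ with $f+w$ for a Borel function $w(s,a)$, and leaves the noise unchanged. We denote the resulting kernel by $P_w$. We call $w$ a *shift of size $r$* if $\|w(s,a)\|\le r$ everywhere.

Unless stated otherwise, $\alpha\in(0,1)$, $\beta=1-\alpha$, and $\epsilon>0$. The function $r_*(\lambda)$ is nonincreasing by Jensen's inequality, while $\lambda r_*(\lambda)$ is increasing. Hence

$$r_*(\lambda)\le r_*(\lambda/t)\le t\,r_*(\lambda)\quad(t\ge1),\qquad r_*(\lambda)\le\min\Big\{\beta\epsilon,\frac{\log(1/\alpha)}\lambda\Big\}.\tag{2}$$

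## 4. The Reach of a Relaxed State Adversary

We first define the best possible penalty in a transfer bound. We then show when it vanishes and when it consumes the whole range of returns.

### 4.1. Relaxed Returns and the Transfer Penalty

**Definition 1** (Relaxed Return)**.** A *relaxed adversary* produces the dynamics

$$s_t=f(s_{t-1},a_{t-1})+\xi_t+B_tu_t,\qquad \|u_t\|\le\epsilon.$$

Here $B_t$ is a Bernoulli$(\beta)$ variable independent of $\xi_t$ and the past. The attack $u_t$ is a measurable, possibly randomized, function of $\xi_t$ and the past. The *relaxed return* $J^\alpha_\epsilon(\pi)$ is the infimum of the return over all relaxed adversaries.

**Remark 1.** By standard dynamic programming (Bertsekas & Shreve, 1978), this is the value obtained by backing up $\alpha V(s')+\beta\inf_{\|u\|\le\epsilon}V(s'+u)$, the relaxed form of the update in Remark 2 of Lien et al. Their Definition 1 instead attacks the nominal value function, and their implementation uses a gradient step. Both are particular relaxed adversaries, so our negative results cover them. Our guarantees require the infimum.

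**Definition 2** (Transfer Penalty)**.** Given $\nu,\alpha,\epsilon$ and $H$, let

$$G(r):=\sup\big[J^\alpha_\epsilon(\pi)-J(\pi|P_w)\big],$$

where the supremum is over tasks, policies, and shifts of size $r$.

The function $G$ is nondecreasing and takes values in $[0,1]$. Since priors include point masses, $G(r)$ is the smallest number for which

$$\mathbb E_{w\sim\mathcal D}\,J(\pi|P_w)\ \ge\ J^\alpha_\epsilon(\pi)-G(r)\tag{3}$$

holds for every task, every policy, and every DR prior $\mathcal D$ on shifts of size $r$.

### 4.2. Simulating Persistent Shifts with Intermittent Attacks

An adversary that sees the noise can compensate for its absences by choosing how far to move each sample.

**Lemma 1** (Exact Simulation of a Shift)**.** Let $0<\|v\|\le1$ and $\lambda>0$. Suppose that $\xi$ has a positive continuous density $h$ with

$$|\log h(x+tv)-\log h(x)|\le\lambda|t|\qquad\text{for all }x\in\mathbb R^d,\ t\in\mathbb R.$$

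Let $B\sim\mathrm{Bernoulli}(\beta)$ be independent of $\xi$. Then there is a Borel map $T:\mathbb R^d\to[0,\epsilon]$ such that $\xi+BT(\xi)v$ has the same law as $\xi+r_*(\lambda)v$.

Let $\varphi$ be the standard normal density, and put

$$\Lambda_G=\frac{\sqrt{2d\log H}}\sigma,\qquad \Lambda_K=\frac{\sqrt{(d+1)(d+2)/3}}\sigma.$$

**Theorem 1** (Transfer Guarantees)**.**

(a) If $\nu$ has a density whose logarithm is $\lambda$-Lipschitz in $\|\cdot\|$, then $G(r_*(\lambda))=0$ for every $H$. In particular, the density proportional to $e^{-\Lambda_K\|x\|}$ has level $\sigma$ and gives $G(r_*(\Lambda_K))=0$.

(b) If $\nu=N(0,\sigma^2I)$, then for every $k>0$,

$$G\big(r_*(k\sqrt d/\sigma)\big)\le\frac{4H\varphi(k)}k.$$

In particular, $G(r_*(\Lambda_G))\le2/\sqrt{\pi\log H}$.

The proofs are in Appendix A. Neither the drift nor the reward needs to be continuous.

### 4.3. Limits of the Relaxation

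For the converse, we turn an event that the adversary cannot suppress into a task. Given $r$, a *test* is a triple $(C,C^-,v)$, where $\|v\|\le1$ and $C,C^-$ are Borel sets with $C^-+[-\epsilon,\epsilon]^d\subseteq C$. Define

$$p_1=\alpha\nu(C)+\beta\nu(C^-),\qquad p_2=\Pr(\xi+rv\in C),\qquad \chi=\frac{(p_1-p_2)_+^2}{p_1},$$

with $\chi=0$ when $p_1=0$. Under every relaxed adversary, the perturbed noise lands in $C$ with probability at least $p_1$. Under the shift $rv$, it does so with probability $p_2$.

**Lemma 2** (From a Test to a Task)**.** Let $d\ge2$ and $\alpha\in[0,1]$. Suppose that a test has $\chi>0$, and put $\eta=10/\sqrt{H\chi}$. There is a one-action task whose return is at least $1-\eta$ under every relaxed adversary and at most $\eta$ under the constant shift $w\equiv rv$. Consequently,

$$G(r)\ge1-\frac{20}{\sqrt{H\chi}}.$$

For some $L\ge4\epsilon$, this task has a $(2/L)$-Lipschitz reward and satisfies $\|f(s)-s\|\le3L/2$.

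The proof is in Appendix B. For bounded noise and large $L$, the task also meets the two assumptions of Theorem 2 of Lien et al. Its steps have length at most $\delta=2L$, and its reward constant $L_r$ satisfies $L_r(\epsilon+\delta)\le5$.

To state the main result, put

$$\omega=\min\Big\{\sqrt{\frac{2\log H}d},\frac{\sqrt3}2\Big\},\qquad \Lambda_-=\frac d\sigma\,\omega\Big(1-\frac{4\omega^2}9\Big).$$

**Theorem 2** (Failure Beyond the Radius)**.** Fix $\alpha\in(0,1)$, $\kappa>0$ and $c_0>0$. Consider any sequence of parameters $(d,H,\sigma,\epsilon,\nu)$ with $H\to\infty$ in one of the following cases.

(a) $d\ge2$, $\nu=N(0,\sigma^2I)$, and $\Lambda=\Lambda_G$.

(b) $d\to\infty$, $\nu$ is an arbitrary law of level $\sigma$, and $\Lambda=\Lambda_-$.

If $\Lambda\epsilon\ge c_0$, then there are tests for $r=(1+\kappa)r_*(\Lambda)$ with $H\chi\to\infty$. Hence

$$G\big((1+\kappa)r_*(\Lambda)\big)\longrightarrow1.$$

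The proof is in Appendix C. Theorems 1(b) and 2(a) together show that the Gaussian penalty passes from zero to one at $r_*(\Lambda_G)$. Part (b) assumes no density, symmetry, or independence between coordinates. It also allows $\nu$ to depend on all the other parameters.

**Why does one argument cover all noise laws?** There are two difficulties. (1) The tails of $\nu$ are unknown, so a half-space need not give a good test. (2) The test must account for the attack radius $\epsilon$ without losing a constant factor. We use the level sets of a random product function. After averaging over its signs, every point in a large ball behaves like the exponential tail of our toy example, with a rate of at least about $\Lambda_-$. The only fact needed about $\nu$ is that this ball has probability bounded away from zero.

**Corollary 1** (The Best Simulator Noise)**.** Let $\Lambda_+=\min\{\Lambda_G,\Lambda_K\}$. Under the assumptions of Theorem 2(b), one of the two noise laws in Theorem 1 has $G(r_*(\Lambda_+))\to0$. Every noise law of level $\sigma$ has

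$$G\big((\tfrac{27}{23}+\kappa)\,r_*(\Lambda_+)\big)\to1.$$

If $\log H=o(d)$, or if $\log H\ge3d/8$, then $27/23$ can be replaced by $1$.

*Proof.* We have $\Lambda_+=(1+o(1))(d/\sigma)\min\{\omega,1/\sqrt3\}$. On $(0,\sqrt3/2]$, the ratio

$$\frac{\omega(1-4\omega^2/9)}{\min\{\omega,1/\sqrt3\}}$$

attains its minimum $23/27$ at $\omega=1/\sqrt3$. It tends to $1$ as $\omega\to0$, and equals $1$ at $\omega=\sqrt3/2$. Apply Equation 2 and Theorem 2(b) with a smaller $\kappa$. ∎

The failure also affects which policy is selected.

**Corollary 2** (Failure of Relaxed Policy Optimization)**.** In either case of Theorem 2, let $r=(1+\kappa)r_*(\Lambda)$. There are two-action tasks and constant shifts $w$ of size $r$ with the following properties.

1. One policy has return $1-o(1)$ under every shift of size $r$.
2. Every policy that maximizes the relaxed return to within a certain positive tolerance has return $o(1)$ under $P_w$.

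This remains true if each policy is scored against an arbitrary relaxed adversary chosen for that policy, such as that of Lien et al.

The proof is in Appendix B.

### 4.4. Adapting the Relaxation Parameter

Lien et al. tune $\alpha$ online and suggest making it depend on the state. A rule that always uses values of at least $\alpha$ is a special case of Definition 1, because the adversary may decline attacks at random. Our negative results therefore apply to it. The next bound is nonasymptotic and allows $\alpha$ to be small.

**Theorem 3** (Wider Coverage Leaves Almost No Relaxation)**.** Let $d\ge\max\{2,12\log H\}$. For every noise law of level $\sigma$, every $\epsilon>0$, and every $\alpha\in(0,1)$,

$$G\Big(\sigma\sqrt{\frac{12\log H}d}\Big)\ge1-\frac{80}{\sqrt{\alpha H}}.$$

The proof is in Appendix D. A penalty below $1/2$ at this radius requires $\alpha=O(1/H)$. The adversary can then skip only a bounded expected number of steps per horizon.

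## 5. Evaluations of the Bounds

**Comparison with Nominal Training.** Take Gaussian noise and $\alpha=1$. The chain rule for relative entropy and Pinsker's inequality give $G(r)\le r\sqrt{dH}/(2\sigma)$. Conversely, apply Lemma 2 with $C=\{x:\sum_ix_i<0\}$, $C^-=\emptyset$, and $v=(1,\dots,1)$. This gives $G(r)\to1$ whenever $H\to\infty$ and $r\sqrt{dH}/\sigma\to\infty$. Thus the nominal return covers a radius of order $\sigma/\sqrt{dH}$.

For a numerical example, let $d=17$, $H=100$, $\alpha=1/2$ and $\epsilon=\sigma$. Theorem 1(b) with $k=4$ covers $r\approx0.042\sigma$ with a penalty below $0.014$. At the same penalty, the nominal bound covers $r\approx0.0007\sigma$.

**The Value of a Larger Attack.** When $\Lambda_G\epsilon$ is small, $r_*(\Lambda_G)\approx(1-\alpha)\epsilon$, the average attack budget. When it is large,

$$r_*(\Lambda_G)\approx\frac{\sigma\log(1/\alpha)}{\sqrt{2d\log H}},$$

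and increasing $\epsilon$ gives almost no further coverage.

**Deterministic Simulators.** If $\xi=0$ and $d\ge2$, a test with $C=\{0\}$, $C^-=\emptyset$ and $v\neq0$ has $\chi=\alpha$. Hence $G(r)\ge1-20/\sqrt{\alpha H}$ for every $r>0$. For fixed $\alpha>0$ and long horizons, a uniform guarantee requires noise.

## 6. Concluding Remarks

With additive noise, the relaxation parameter corresponds to an explicit range of DR, given by Equation 1. A best-responding adversary covers all priors within this range at once. In the regimes of Theorem 2, no better analysis can enlarge the Gaussian range, and in high dimension no other noise can substantially improve on the two laws of Theorem 1.

**Limitations and Future Work.** The simulator and the target share the same noise law. The hard tasks have discontinuous dynamics, so smaller classes, such as contractive systems, may allow a larger radius. Theorem 2 is asymptotic, and the constant in Theorem 3 is large. We do not determine the optimal leading constant over all noise laws when $(\log H)/d$ tends to a limit in $(0,3/8)$.

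## A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put $r=r_*(\lambda)\in(0,\epsilon)$. Write $\xi=y+Xv$ with $y\perp v$, and condition on $y$. For almost every $y$, the scalar $X$ has a positive density $q$ whose logarithm is $\lambda$-Lipschitz. Let $F$ be its distribution function, and define

$$K(t)=\frac{F(t-r)-\alpha F(t)}\beta.$$

Since $q(t-r)\ge e^{-\lambda r}q(t)>\alpha q(t)$, the function $K$ is a continuous, strictly increasing distribution function. Clearly $K\le F$. Comparing $q$ with $q(t-r)$ on both sides of $t-r$ gives

$$
\begin{aligned}
\beta\big(K(t)-F(t-\epsilon)\big)
&=\beta\int_{t-\epsilon}^{t-r}q-\alpha\int_{t-r}^{t}q\\
&\ge\frac{q(t-r)}\lambda\Big[\beta\big(1-e^{-\lambda(\epsilon-r)}\big)-\alpha\big(e^{\lambda r}-1\big)\Big]\\
&=\frac{q(t-r)}\lambda\Big[1-e^{\lambda r}\big(\alpha+\beta e^{-\lambda\epsilon}\big)\Big]=0.
\end{aligned}
$$

Thus $K(t)\le F(t)\le K(t+\epsilon)$, and

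$$T:=K^{-1}(F(X))-X\in[0,\epsilon].$$

The variable $X+T$ has distribution function $K$. Therefore $X+BT$ has distribution function $\alpha F+\beta K=F(\cdot-r)$, as required.

Set $T=0$ on lines where $h$ has infinite integral. Their union is a null set. Elsewhere, $T$ is the unique root of a continuous, strictly increasing function given by line integrals of $h$. It is therefore jointly Borel in the sample and in $v$, also when $h$ depends measurably on $v$. ∎

**Proof of Theorem 1(a).** Let $w$ have size $r=r_*(\lambda)$. At $(s,a)$, apply Lemma 1 with $v=w(s,a)/r$ and attack with $u=T(\xi)v$. If $v=0$, take $u=0$. This relaxed adversary induces exactly the kernel $P_w$, so $J^\alpha_\epsilon(\pi)\le J(\pi|P_w)$.

The density proportional to $e^{-\lambda\|x\|}$ is that of a uniform point of $[-Y,Y]^d$, where $Y$ is Gamma with shape $d+1$ and rate $\lambda$. This follows by integrating over $Y\ge\|x\|$. Each coordinate has second moment $(d+1)(d+2)/(3\lambda^2)$, which equals $\sigma^2$ at $\lambda=\Lambda_K$. ∎

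**Proof of Theorem 1(b).** Put $\lambda=k\sqrt d/\sigma$ and $r=r_*(\lambda)$. Fix $v$ with $0<\|v\|\le1$. The coordinate $z=\langle\xi,v\rangle/(\sigma\|v\|_2)$ is standard normal and independent of the component orthogonal to $v$. Define $\tilde\nu$ by replacing its density with $e^{-\ell(z)}/(Z\sqrt{2\pi})$, where $\ell$ is the function of Huber (1964):

$$\ell(z)=\begin{cases}z^2/2,&|z|\le k,\\ k|z|-k^2/2,&|z|>k.\end{cases}$$

We have $\ell(z)\le z^2/2$ and $1\le Z\le1+2\varphi(k)/k$. Hence $\tilde\nu\ge\nu/Z$, and $d_{\rm TV}(\nu,\tilde\nu)\le2\varphi(k)/k$.

The function $\ell$ is $k$-Lipschitz and $\|v\|_2\le\sqrt d$, so Lemma 1 applies to $\tilde\nu$ with constant $\lambda$. Apply the resulting attack to a sample from $\nu$. By data processing and the triangle inequality, the outcome is within total variation $\zeta=4\varphi(k)/k$ of the law of $\xi+rv$.

Use this attack with $v=w(s,a)/r$, as in part (a). The attacked trajectory and the trajectory under $P_w$ can be coupled to agree through time $t$ with probability at least $1-t\zeta$. Their returns differ by at most $(1-\gamma)\sum_t\gamma^tt\zeta\le H\zeta$. The last claim follows by taking $k=\sqrt{2\log H}$. ∎

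## B. Proofs of Lemma 2 and Corollary 2

**Proof of Lemma 2.** Put $\Delta=p_1-p_2$ and $\bar p=(p_1+p_2)/2$. Note that $\chi\le\Delta\le1$. Choose $L\ge4\max\{\epsilon,r\}$ so large that

$$H\Pr(\|\xi\|\ge L/4)\le\frac{0.9}{\sqrt{H\chi}}.\tag{4}$$

Write each state as $s=Lz(s)+x(s)$, where $z(s)\in\mathbb Z^d$ and $x(s)\in[-L/2,L/2)^d$. Let $e_1,e_2$ be the first two coordinate vectors. The task starts at the origin and has

$$f(s)=L\big(z(s)+\mathbf 1_C(x(s))e_1+e_2\big),\qquad R(s)=\operatorname{clip}_{[0,1]}\frac{\langle s,e_1-\bar pe_2\rangle}L.$$

The first coordinate counts visits to $C$, and the second counts time. The stated regularity bounds are immediate.

Let $E_t$ be the event that $\|\xi_i\|<L/4$ for all $i\le t$. Put $x_i=\xi_i+B_iu_i$ under a relaxed adversary, and $x_i=\xi_i+rv$ under the shift. On $E_t$, we have $x(s_i)=x_i$ for $1\le i\le t$. Let $N_n=\sum_{i=1}^n\mathbf 1_C(x_i)$. On $E_{n+1}$,

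$$\Big|\frac{\langle s_{n+1},e_1-\bar pe_2\rangle}L-(N_n-\bar pn)\Big|\le2.$$

On this event, the reward is $1$ if $N_n\ge\bar pn+3$, and $0$ if $N_n\le\bar pn-2$.

Under any relaxed adversary,

$$\mathbf 1_C(x_i)\ge\mathbf 1\{B_i=0,\ \xi_i\in C\}+\mathbf 1\{B_i=1,\ \xi_i\in C^-\}.$$

The right-hand sides are independent Bernoulli$(p_1)$ variables. Under the shift, $N_n$ is Binomial$(n,p_2)$.

Call time $t$ *bad* if $R(s_t)<1$ in the first case, or $R(s_t)>0$ in the second. If $n\Delta\ge12$, a bad time $n+1$ on $E_{n+1}$ requires the corresponding binomial variable to deviate from its mean by at least $n\Delta/4$. Chebyshev's inequality bounds the probability of this by $16/(n\chi)$. If $n\Delta<12$, that bound exceeds one. Thus, for every $n\ge1$,

$$\Pr\big(E_{n+1}\text{ holds and }n+1\text{ is bad}\big)\le\min\Big\{1,\frac{16}{n\chi}\Big\}\le\frac4{\sqrt{n\chi}}.$$

Times $0$ and $1$ have total weight at most $2/H$. Equation 4 bounds the discounted weight of the events $E_t^c$. Since $\gamma^n\le e^{-n/H}$, the expected discounted weight of bad times is at most

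$$\frac2H+\frac{0.9}{\sqrt{H\chi}}+\frac4{H\sqrt\chi}\int_0^\infty\frac{e^{-u/H}}{\sqrt u}\,du\le\frac{2.9+4\sqrt\pi}{\sqrt{H\chi}}\le\eta.\qquad∎$$

**Proof of Corollary 2.** Apply Lemma 2 to the tests from Theorem 2, so that $\eta\to0$. We may assume $\eta<1$. Add an action *stop*, which differs from the original action only at the origin, where $f(0,\text{stop})=-Le_2$. On the half-space $\{z(s)_2<0\}$, redefine $f=-Le_2$ and $R=1-\sqrt\eta$.

Conditional on taking the original action first, the estimates above are unchanged, because they concern only trajectories in $E_t$. Conditional on stopping first, Equation 4 shows that the return is within $\eta$ of $1-\sqrt\eta$. This holds under every relaxed adversary and every shift of size $r$, which proves the first claim.

A policy that never stops scores at least $1-\eta$ against every relaxed adversary. Suppose that a policy stops first with probability $q$ and scores within $\eta$ of the supremum. Then

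$$1-2\eta\le(1-q)+q(1-\sqrt\eta+\eta),$$

so $q\le3\sqrt\eta$. Its return under $w\equiv rv$ is at most $\eta+3\sqrt\eta$. ∎

## C. Proof of Theorem 2

Put $r=(1+\kappa)r_*(\Lambda)$. By Lemma 2, it suffices to construct tests with $H\chi\to\infty$.

### C.1. Gaussian Noise

Let $\bar\Phi$ be the standard normal upper tail. Choose $k$ with $\bar\Phi(k)=(\log H)/H$, so that $k\sqrt d/\sigma=(1+o(1))\Lambda$. Take

$$v=(1,\dots,1),\qquad C=\{x:\langle v,x\rangle<-k\sigma\sqrt d\},\qquad C^-=C-\epsilon v.$$

Then

$$p_1=\alpha\bar\Phi(k)+\beta\bar\Phi(k+\epsilon\sqrt d/\sigma),\qquad p_2=\bar\Phi(k+r\sqrt d/\sigma).$$

By Mills' ratio, $\bar\Phi(k+t/k)/\bar\Phi(k)\to e^{-t}$ for each $t\ge0$. The convergence is uniform in $t$, because these functions are monotone and the limit is continuous and vanishes at infinity. Writing $q=\alpha+\beta e^{-\Lambda\epsilon}$, we obtain

$$p_1=(q+o(1))\bar\Phi(k),\qquad p_2=(q^{1+\kappa}+o(1))\bar\Phi(k).$$

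The number $q$ stays in the compact interval $[\alpha,\alpha+\beta e^{-c_0}]\subset(0,1)$. Hence $H\chi$ is eventually at least a positive constant times $\log H$. ∎

### C.2. A Random Product Function

For $\theta>0$, define a nondecreasing function $m:\mathbb R\to[-1,1]$ by

$$m(z)=\frac{3y-y^3}2,\qquad y=\operatorname{clip}_{[-1,1]}\frac{2\theta z}3.$$

Its derivative $m'(z)=\theta(1-4\theta^2z^2/9)_+$ is $(4\theta^2/3)$-Lipschitz. For $x\in\mathbb R^d$ and $v\in\{-1,1\}^d$, put

$$g_v(x)=\prod_{i=1}^d\big(1-v_im(x_i)\big),\qquad \lambda(x)=\sum_{i=1}^dm'(x_i).$$

Let $\mathbb E_v$ denote expectation over uniform $v$. Then $\mathbb E_vg_v(x)=1$.

**Lemma 3** (Properties of the Product)**.** For every $x\in\mathbb R^d$, the following hold.

1. If $\|u\|\le\epsilon$, then $g_v(x+u)\ge g_v(x+\epsilon v)$.
2. For $t\ge0$, the quantity $D_x(t)=\mathbb E_vg_v(x+tv)$ lies in $[0,1]$, and $|D_x(t)-e^{-t\lambda(x)}|\le2d\theta^2t^2$.
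3. If $v$ is drawn with probability $2^{-d}g_v(x)$, then $\log g_v(x)$ has mean at most $\theta^2\|x\|_2^2/2$ and variance at most $\theta^2\|x\|_2^2$.

*Proof.* The first claim holds factor by factor, since $m$ is nondecreasing and the factors are nonnegative.

For the second claim, independence of the signs gives

$$D_x(t)=\prod_i(1-\delta_i),\qquad \delta_i=\frac{m(x_i+t)-m(x_i-t)}2\in[0,1].$$

We have $|\delta_i-tm'(x_i)|\le2\theta^2t^2/3$ and $|1-tm'(x_i)-e^{-tm'(x_i)}|\le\theta^2t^2/2$. Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. The claim follows.

For the third claim, the coordinates of $v$ remain independent under the stated law. By symmetry, consider a coordinate with $0\le y<1$, and write $m=m(x_i)$. Its contribution is $\log(1\pm m)$ with probability $(1\pm m)/2$. The identity $1-m^2=(1-y^2)^2(4-y^2)/4$ gives

$$\frac{d}{dy}\operatorname{artanh}m=\frac6{(1-y^2)(4-y^2)}\le\frac{3(1+y^2)}{2(1-y^2)^2}.$$

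Integrating, we get $\operatorname{artanh}m\le3y/(2(1-y^2))$.

The mean of the contribution vanishes at $y=0$. Its derivative in $y$ is $\frac32(1-y^2)\operatorname{artanh}m\le9y/4$, so the mean is at most $9y^2/8\le\theta^2x_i^2/2$. The variance is

$$(1-m^2)\operatorname{artanh}^2m\le9y^2/4\le\theta^2x_i^2.$$

At $y=1$, the contribution is the constant $\log2$, and both bounds still hold. Sum over the coordinates. ∎

### C.3. Arbitrary Noise

For a random test, the Cauchy–Schwarz inequality gives

$$\mathbb E\chi\ge\frac{(\mathbb Ep_1-\mathbb Ep_2)_+^2}{\mathbb Ep_1}.\tag{5}$$

Some realization has $\chi$ at least this large, so it suffices to estimate these two means.

**Step 1: Parameters.** Rescale space so that $\sigma=1$. Put

$$\rho=(1+\kappa)^{1/3},\qquad\theta=\omega/\rho^2,\qquad M=H^{1/\rho},\qquad |x|=\|x\|_2/\sqrt d.$$

All $o(1)$ terms below are uniform in $x$ over the stated range, and in $\nu$. If $|x|\le\rho$, then

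$$\lambda(x)\ge\theta d\big(1-\tfrac49\theta^2\rho^2\big)\ge\Lambda/\rho^2.\tag{6}$$

On the same ball, $\theta^2\|x\|_2^2\le2\rho^{-2}\log H$. Lemma 3(3) and Chebyshev's inequality therefore give

$$\mathbb E_v\big[g_v(x)\mathbf 1\{g_v(x)>M\}\big]\le\frac2{(\rho^{-1}-\rho^{-2})^2\log H}=o(1).\tag{7}$$

Also $\theta d\le3\Lambda/2$, and eventually $\Lambda\ge2\sqrt d/3$. By Lemma 3(2), for every $x$,

$$0\le t\le d^{1/4}/\Lambda\quad\Longrightarrow\quad t=o(1)\ \text{ and }\ D_x(t)=e^{-t\lambda(x)}+o(1).\tag{8}$$

This eventually applies to $t=r$, because $\Lambda r\le\rho^3\log(1/\alpha)$ by Equation 2.

**Step 2: The test.** Draw $v\in\{-1,1\}^d$, $U\in[0,M]$ and $W\in[1,\rho]$ independently and uniformly. Define

$$C=\{x:g_v(x)>U,\ |x|<W\},$$

$$C^-=\{x:g_v(x+\epsilon v)>U,\ |x|+\epsilon<W\}.$$

This is a test, by Lemma 3(1) and the inequality $|u|\le\|u\|$.

Let $\psi(t)=\Pr(W>t)$. This function is nonincreasing, is $1/(\rho-1)$-Lipschitz, and vanishes for $t\ge\rho$. Since $\mathbb E|\xi|^2\le1$, Markov's inequality gives

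$$\mathbb E\psi(|\xi|)\ge1-\mathbb EW^{-2}=1-1/\rho.\tag{9}$$

**Step 3: The hit probabilities.** Averaging over $U$ and $W$ gives

$$M\,\mathbb E\nu(C)=\mathbb E\big[\psi(|\xi|)\,\mathbb E_v\min\{g_v(\xi),M\}\big].$$

This is at most $1$. By Equation 7, it is at least $\mathbb E\psi(|\xi|)-o(1)$. Since $C^-\subseteq C$, we also get $M\,\mathbb Ep_1\le1$.

Next, we claim that

$$M\,\mathbb E\nu(C^-)\ge\mathbb E\big[\psi(|\xi|)e^{-\epsilon\lambda(\xi)}\big]-o(1).\tag{10}$$

If $\Lambda\epsilon>d^{1/4}$, the expectation on the right is $o(1)$ by Equation 6, and there is nothing to prove. Otherwise, use $g_v(x+\epsilon v)\le g_v(x)$. It shows that truncating $g_v(x+\epsilon v)$ at $M$ loses at most the quantity in Equation 7 on average. Thus

$$M\,\mathbb E\nu(C^-)\ge\mathbb E\big[\psi(|\xi|+\epsilon)D_\xi(\epsilon)\big]-o(1).$$

Equation 8 and the Lipschitz property of $\psi$ now give Equation 10.

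Finally, $|\xi+rv|\ge|\xi|-r$, so Equation 8 gives

$$M\,\mathbb Ep_2\le\mathbb E\big[\psi(|\xi|-r)D_\xi(r)\big]\le\mathbb E\big[\psi(|\xi|)e^{-r\lambda(\xi)}\big]+o(1).$$

Put $q(x)=\alpha+\beta e^{-\epsilon\lambda(x)}$. Combining the three estimates yields

$$M(\mathbb Ep_1-\mathbb Ep_2)\ge\mathbb E\Big[\psi(|\xi|)\big(q(\xi)-e^{-r\lambda(\xi)}\big)\Big]-o(1).\tag{11}$$

**Step 4: The gap.** Let $|x|\le\rho$. Equations 2 and 6 give

$$r_*(\lambda(x))\le r_*(\Lambda/\rho^2)\le\rho^2r_*(\Lambda)=r/\rho.$$

By the definition of $r_*$, this means $e^{-r\lambda(x)}\le q(x)^\rho$. Moreover, $q(x)$ lies in the fixed compact interval $[\alpha,\alpha+\beta e^{-c_0/\rho^2}]\subset(0,1)$. Let $c_1>0$ be the minimum of $q-q^\rho$ on this interval.

By Equations 9 and 11,

$$M(\mathbb Ep_1-\mathbb Ep_2)\ge c_1(1-1/\rho)-o(1).$$

Since $M\,\mathbb Ep_1\le1$, Equation 5 supplies a test with

$$H\chi\ge\big(c_1(1-1/\rho)-o(1)\big)^2H^{1-1/\rho}\longrightarrow\infty.\qquad∎$$

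## D. Proof of Theorem 3

The claim is trivial if $\alpha H<8$, so assume $\alpha H\ge8$. Put $r=\sigma\sqrt{12(\log H)/d}\le\sigma$. Draw $v$ uniformly from $\{-1,1\}^d$, and take

$$C=\{x:\|x\|_2\le\sigma\sqrt{2d},\ \langle v,x\rangle\le0\},\qquad C^-=\emptyset.$$

Markov's inequality and the symmetry of $v$ give $\mathbb Ep_1\ge\alpha/4$.

If $\xi+rv\in C$, then $\|\xi\|_2\le(1+\sqrt2)\sigma\sqrt d$ and $\langle v,\xi\rangle\le-rd$. Conditioning on $\xi$ and applying Hoeffding's inequality gives

$$\mathbb Ep_2\le\exp\Big(-\frac{r^2d}{2(1+\sqrt2)^2\sigma^2}\Big)\le\frac1H\le\frac\alpha8\le\frac{\mathbb Ep_1}2.$$

By Equation 5, some realization has $\chi\ge\mathbb Ep_1/4\ge\alpha/16$. Lemma 2 then gives $G(r)\ge1-80/\sqrt{\alpha H}$. ∎
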